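# Approximately Robust N-party BAR Transfer with Costly Messages: the Threshold $n\ge 3t+2k-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In N-party BAR Transfer (NBART), producers that hold the same $L$-bit value must hand it to a set of consumers. Some processes are Byzantine, the others may be selfish, and a trusted observer pays the rewards. The existing asynchronous solution assumes risk-averse players and lets a coalition omit its internal traffic. We remove both concessions, at the price of an additive error of order $\sqrt L$.

We assume private asynchronous channels, a known price per bit sent or received, an observer that may direct the transfer, and hardness of discrete logarithms with security parameter $\kappa$. Suppose there are $n\ge 3t+2k-1$ processes, at least $2t+k+1$ of them producers. We give an algorithm in which no member of a coalition of $k$ players, even with the help of $t$ Byzantine processes, can gain more than the price of $O(n^5\sqrt{\kappa L})$ bits. The observer's traffic obeys the same bound. The algorithm uses a network code that makes the traffic inside a coalition incompressible.

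For fixed $n$ and $k,t\ge1$, and $L/\kappa\to\infty$, both conditions are necessary if gain and observer traffic are to be $o(L)$ and safety is to survive collusion. With one consumer, the optimal bit complexity in this regime is $\Theta\big(nL/(n-3t-2k+2)\big)$.

## 1 Introduction

A volunteer computing system has to move large results between machines that it does not control. The BAR model [1] describes these machines as Byzantine, Altruistic or Rational, and NBART [2] is the task of moving one result from the volunteers that hold it to those that need it. Since bandwidth is costly, a trusted observer rewards the participants.

Vilaça, Denysyuk and Rodrigues [3] solved NBART in the presence of asynchrony and collusion. The natural goal would have been $(k,t)$-robustness [4]: whatever $t$ Byzantine processes do, no member of a coalition of $k$ players profits from a deviation. With costly messages this was considered out of reach, and their analysis makes three concessions. Players judge a strategy only by its worst case. A coalition may deviate as long as outsiders see no difference. Finally, the observer is assumed to see the act of consumption.

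The second concession looks unavoidable. If a sender and a receiver collude, the receiver can acknowledge data that never travelled, and nobody else watches their channel. We show that an observer can nevertheless force almost all of this traffic to take place, while itself exchanging only a vanishing fraction of the data. We also determine exactly how many processes this takes.

**Related Work.** Robust equilibria were introduced by Abraham et al. [4], and their approximate, asynchronous version is studied in [5]. In both works messages are free. The similar-looking bound $n>2k+3t$ appears there for a different task, the implementation of a mediator with a punishment strategy. Clement et al. [6] and Wong et al. [7] ruled out exact robustness, or regret freedom, in broad classes of fault-tolerant games with costly messages. In essence, a player regrets a message sent to a process that turns out to have crashed. BAR algorithms therefore usually restrict what players believe about faults [1, 3, 7]. FlightPath [8] uses approximate equilibria against unilateral deviations.

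Fictitious transfers between colluders are a familiar problem. Bandwidth puzzles [9, 10] deter them, but rely on deadlines and on a bound on computing speed. Proof of Backhaul [11] measures the capacity of a link in a synchronous network, and discounts the share that colluders could have faked. Milionis et al. [12] show that collusion generally defeats the elicitation of unverifiable quantities such as bandwidth. Fassman et al. [13] prove that two colluding nodes can exploit any non-trivial dissemination mechanism whose rewards depend only on assignments and signed certificates. They ask which additional primitives would allow approximate resistance to coalitions. We give such a primitive for long values and known prices. We do not treat their auction problem.

Our construction borrows several ideas. Crediting peers chunk by chunk through a server is done in Dandelion [14]. Mixing packets at intermediate nodes is network coding [15]. Checking coded packets with a homomorphic hash [16] is due to Krohn et al. [17], and Popa et al. [18] verify that nodes code as instructed. Our scheduling rule resembles the priority rule of Chandy and Misra [19], and our main lemma is a compression argument in the style of [20]. To our knowledge, the use of coding to make traffic between colluders incompressible is new, as is the threshold.

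**Contributions.** Let $N_\mathcal P$ and $N_\mathcal C$ be the numbers of producers and consumers, let $k,t\ge1$, and put
$$\mu=n-3t-2k+2 .$$
The *regret* of an algorithm bounds what any member of a coalition can gain, for every Byzantine behaviour and every schedule. Its *load* is the traffic of the observer. All results are in the model of Section 2.

The first contribution is an algorithm for $\mu\ge1$ and $N_\mathcal P\ge 2t+k+1$. If discrete logarithms are hard, its regret and load are $O(n^5\sqrt{\kappa L})$ (Theorem 11), and its bit complexity is
$$O\Big(\frac{n^2}{\mu N_\mathcal P}\,N_\mathcal C L+n^4\sqrt{\kappa L}\Big).$$
When $\mu$ and $N_\mathcal P$ are $\Omega(n)$, the leading term is the optimal $O(N_\mathcal CL)$. The observer does not see consumption. Instead, we prove that the value can be recovered from a certified consumer's own traffic and a short log (Proposition 12).

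The second contribution is a matching impossibility result, which needs no computational assumption (Theorem 15). For fixed $n$ and $L/\kappa\to\infty$, every algorithm with regret and load $o(L)$ needs $\mu\ge1$ and $N_\mathcal P\ge2t+k+1$, and sends $\Omega(nL/\mu)$ bits.

Our observer does more than that of [3]. It directs the transfer instead of only collecting reports, and its computation, unlike its communication, is not sublinear in $L$.

**Paper Organisation.** Section 2 fixes the model. Section 3 presents the algorithm, its correctness and its complexity. Section 4 proves the bound on regret and the lower bounds.

## 2 System Model

There are $n=N_\mathcal P+N_\mathcal C$ processes, with $N_\mathcal C\ge1$, and a trusted observer TO. The quantities $n$ and $L\ge\kappa$, all rewards, and the total running time of each party are bounded by polynomials in $\kappa$. Machines are probabilistic and may be non-uniform. An event holds *with overwhelming probability* if it fails with probability $\kappa^{-\omega(1)}$.

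Any two parties are joined by reliable, authenticated, private FIFO channels. There are no clocks: a party takes a step when it is started and whenever it receives a message.

**Costs.** The *size* of a message is the length of its body plus $\kappa$ bits for a header. The sender pays the size, and so does the receiver. Computation is free. TO may pay non-negative rewards at any time, and cannot take them back.

Some protection against flooding is needed. Each party fixes in advance a maximum size for every incoming channel, and may later close that channel for good. A message that is too large, or that arrives on a closed channel, is not received: its addressee neither sees it nor pays for it.

**Faults.** An *adversary* controls a fixed set $T$ of at most $t$ Byzantine processes. It also decides when parties start and when messages arrive. When a message is sent, the adversary learns its sender, addressee and size. It learns the body only if the addressee is in $T$. The adversary is fair: by the end of the execution, all non-Byzantine parties have started and all messages between them have arrived.

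**Coalitions.** A *coalition* is a set $K$ of at most $k$ processes outside $T$, which may run arbitrary programs. Before the execution, they may share any information with each other and with the adversary, including the value to be transferred. During the execution they communicate through the channels, at the usual price. A process that follows the algorithm is *compliant*. Throughout, $k,t\ge1$.

### 2.1 NBART Problem

Every producer starts with the same value $v\in\{0,1\}^L$, which TO and the compliant consumers do not know. We group the requirements of [3] into two. An algorithm *solves NBART* if, for every adversary and every $v$, both hold with overwhelming probability.

- **Safety.** A compliant consumer consumes at most once, and consumes only $v$, even if a coalition deviates.
- **Liveness.** If all non-Byzantine processes are compliant, then every non-Byzantine consumer consumes, and TO certifies every non-Byzantine process.

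TO sees only the messages that it receives. The *load* is the worst-case total size of the messages that TO sends or receives, or that compliant processes address to it. The *bit complexity* is the worst-case total size of the messages sent by TO and the compliant processes.

## 3 Robust Asynchronous NBART

In Sections 3 and 4.1–4.3, statements about our algorithm assume $\mu\ge1$, $N_\mathcal P\ge2t+k+1$ and hardness of discrete logarithms. Put
$$s=k+t-1,\qquad q=n-1-t,\qquad\text{so that}\qquad \mu=q-2s+1 .$$
A deviating player has at most $s$ accomplices, and a process can safely wait for $q$ others. The condition $\mu\ge1$ says that $q\ge2s$.

### 3.1 Overview of the Algorithm

The value travels in packets of about $\sqrt{\kappa L}$ bits, and TO refunds both ends of every acknowledged packet. A link has at most one unacknowledged packet, so a faulty peer can waste very little.

To prevent false acknowledgements, each process repeatedly collects packets from at least $q$ peers and sends linear combinations of them to at least $q$ peers. Each combination is masked by a fresh pseudorandom pad. Among any $q$ peers, the compliant ones are at least as numerous as the accomplices, which has two effects:

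- What a process owes its accomplices is unpredictable to them, because it depends on enough packets from compliant senders.
- What a process is owed by its accomplices is indispensable, because it can be recovered from what the process passes on to compliant receivers.

So the data has to cross the channels inside the coalition. At the end, TO reveals the seeds of the pads and the consumer decodes.

### 3.2 Algorithm in Depth

**Tools.** Take a group of prime order $p$, with $2^\kappa<p<2^{\kappa+1}$ and elements of $O(\kappa)$ bits, in which discrete logarithms are hard for polynomial-size circuits. Let $B=\lceil\sqrt{L/\kappa}\,\rceil$. A *vector* is an element of $\mathbb F_p^B$, and takes $\Lambda=\lceil B\log_2p\rceil$ bits. We use three standard facts.

1. For random group elements $g_1,\dots,g_B$, the map $H(x)=\prod_j g_j^{x[j]}$ is collision resistant and satisfies $H(x+y)=H(x)H(y)$ [16].
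2. Since one-way functions exist, there is an efficient generator $G$ that maps a random $\kappa$-bit seed to a vector computationally indistinguishable from uniform [21].
3. Every square submatrix of $\big(1/(a+b)\big)_{1\le a,b\le2n}$ is invertible over $\mathbb F_p$. This is Cauchy's determinant formula, as $p>4n$.

Split $v$ into vectors $v_0,\dots,v_{B-1}$ and let $v(z)=\sum_j z^jv_j$. Any $B$ evaluations at distinct points determine $v$.

**Setup.** TO chooses $H$ and sends it to all processes. Each producer replies with the *digest* $(H(v_0),\dots,H(v_{B-1}))$. TO adopts the first digest reported by $N_\mathcal P-t$ producers. It then opens one *session* for each consumer.

**Sessions.** The session of consumer $c$ has $n-1+\mu\le2n$ *nodes*, numbered from 1. The consumer owns $\mu$ of them, called *ports*. Every other process owns one, called a *relay*. Nodes with different owners are *neighbours*, and an ordered pair of neighbours is a *link*. A set of neighbours is a *quorum*

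- for a port, if it contains at least $q$ relays;
- for a relay, if it contains all the ports and at least $q-1$ other relays.

A single port would suffice for robustness. Having $\mu$ of them reduces the traffic between relays.

TO keeps all the following state. It *orders* packets on links, and numbers them $e=1,2,\dots$ across all sessions. An ordered packet is *in transit* until TO records it as *delivered*. It is then *waiting* until TO moves it into a *batch* of its destination. Every node has a *current batch*, initially empty.

A packet is *built on* the batch that is current at its origin when it is ordered. A batch of node $a$ is *complete* once the destinations of the delivered packets built on it form a quorum for $a$.

Let packet $e$ on link $(a,b)$ be built on batch $I$. TO draws a $\kappa$-bit seed $\rho_e$ and a $\kappa$-bit nonce $\nu_e$. The vector of the packet is
$$x_e=G(\rho_e)+y_e+\sum_{f\in I}\frac{x_f}{a_f+b},\tag{1}$$
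where $a_f$ is the origin of $f$. If a producer owns $a$ and $b$ is a port, then $e$ is a *payload packet* and $y_e=v(e)$. Otherwise $y_e=0$. TO computes $h_e=H(x_e)$ from the seeds and the digest, using the homomorphism.

**Algorithm 1 (TO, in an open session).** Let $R=\lceil B/(\mu(N_\mathcal P-t))\rceil$. TO applies the following rules for as long as one is enabled, giving priority to *Close*.

- ***Order*$(a,b)$.** This is enabled if, on link $(a,b)$, no packet is in transit, at most one is waiting, and none has been built on the current batch of $a$. TO orders a packet on $(a,b)$ and starts Algorithm 2 for it.
- ***Fire*$(a)$.** This is enabled if the current batch of $a$ is complete and the origins of the packets waiting at $a$ form a quorum for $a$. TO takes the oldest waiting packet from *every* link into $a$ that has one. These packets form the new current batch of $a$.
- ***Close*.** This is enabled if every port has fired at least $2R+5$ times. TO freezes the session and sends $c$ its *log*. The log lists the orders, deliveries and firings of the session, with the seed and hash of each packet.

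A link therefore never has more than two packets that are in transit or waiting. Every batch other than a current one is complete.

**Algorithm 2 (packet $e$ on link $(a,b)$).** The *sender* is the owner of $a$, and the *receiver* is the owner of $b$.

1. TO announces $e$, its link and $h_e$ to the receiver, which replies $\mathrm{READY}(e)$.
2. TO then gives the sender $e$, its link, the list $(f,a_f)_{f\in I}$, $\rho_e$ and $\nu_e$.
3. The sender evaluates (1) on its stored vectors and sends $\mathrm{PACKET}(e,x_e,\nu_e)$ to the receiver.
4. If the vector has hash $h_e$, the receiver stores it and sends TO $\mathrm{ACK}(e,\nu)$, where $\nu$ is the nonce it received.
5. If $\nu=\nu_e$ and the session is still open, TO records $e$ as delivered.

A consumer that receives its log computes $v$ as in Lemma 3, and consumes it.

Between processes, the maximum size is that of a PACKET message. A process closes the channel from another process upon receiving anything but the first copy of an announced packet with the right hash. TO accepts messages of up to $O(B\kappa)$ bits. It closes the channel from a process that sends anything beyond one digest, and one READY and one ACK for each packet announced to it.

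### 3.3 Predicates and Rewards

Both predicates below require that at least $N_\mathcal C-t$ sessions are closed. In addition:

- *hasProd*$(i)$ requires that producer $i$ has reported the adopted digest;
- *hasAck*$(i)$ requires that the session of consumer $i$ is closed.

When its predicate becomes true, a process is certified and receives a bonus $\beta\ge0$, which is a free parameter. Independently of this, TO pays $\Lambda$ to the sender and $\Lambda$ to the receiver of every delivered packet.

### 3.4 Correctness

We first bound the length of a session, whatever the processes do.

**Lemma 1.** *If some port has fired only $m$ times, then at most $m+3$ packets have been ordered on each link of its session, and every port has fired at most $2m+4$ times.*

*Proof.* That port has had $m+1$ batches, so each link leaving it has carried at most $m+1$ packets. A relay needs one of these in order to fire, so it has fired at most $m+1$ times. Hence a link leaving a relay has carried at most $m+2$ packets, and a link entering a relay at most $m+3$. Every link is of one of these two kinds.

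At most $(n-1)(m+2)$ packets have been ordered into any port. Each firing uses at least $q\ge(n-1)/2$ of them. ∎

A session has at most $3n^2$ links, so the total number of packets is at most
$$M=3n^2N_\mathcal C(2R+8)=O(n^3B).$$
In particular, packet numbers are distinct modulo $p$.

Call an execution *clean* if both of the following hold:

- No message $\mathrm{PACKET}(e,x,\cdot)$ has $H(x)=h_e$ and $x\ne x_e$.
- Every delivered packet with a compliant sender and a non-Byzantine receiver was actually received.

**Lemma 2.** *Whatever the coalition and the adversary do, an adopted digest is that of $v$, and the execution is clean with overwhelming probability. In a clean execution, compliant processes store and send exactly the vectors (1), and no channel between compliant parties is closed.*

*Proof.* Since $N_\mathcal P-t>k+t$, some compliant producer reported the adopted digest. So $h_e=H(x_e)$ for all $e$, and a violation of the first condition is a collision of $H$.

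If the sender of $e$ is compliant and the receiver is not Byzantine, then no deviating party sees $\nu_e$ before the packet is received. So a violation of the second condition requires guessing a nonce.

The claim about vectors follows by induction on $e$, because a compliant sender has stored every packet of its batches. It sends a packet only after the receiver has answered the announcement, so a compliant receiver accepts it. ∎

**Lemma 3.** *Fix a moment at which every port of a session has fired at least $R$ times. Then $v$ can be computed efficiently from the log and the vectors in the port batches formed up to that moment.*

*Proof.* Go through the packets in all batches formed up to that moment, in order of their numbers. The sum in (1) involves only packets already treated. If $e$ is not a payload packet, (1) gives $x_e$. If it is one, it lies in a port batch, so $x_e$ is given and (1) yields $v(e)$.

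A quorum for a port omits at most $t$ relays. Each firing of a port therefore takes at least $N_\mathcal P-t$ payload packets. This gives at least $\mu R(N_\mathcal P-t)\ge B$ evaluations of $v(\cdot)$. ∎

**Lemma 4.** *In a clean execution in which all non-Byzantine processes are compliant, the session of every non-Byzantine consumer closes.*

*Proof.* At least $N_\mathcal P-t$ producers report the right digest, so the session opens. Suppose that it is still open when the execution ends. Then no rule is enabled.

Call a node *live* if its owner is not Byzantine. The live neighbours of a live node form a quorum for it. By fairness and Lemma 2, no packet between live nodes is in transit. Let $a$ be a live node whose current batch is the oldest, and let $b$ be any live neighbour of $a$.

*Some packet is waiting on $(b,a)$.* Suppose not. As *Order*$(b,a)$ is disabled, a packet built on the current batch of $b$ has been ordered on this link, and delivered. It was ordered after the current batch of $a$ was formed, so it is in no batch of $a$. Hence it is waiting, a contradiction.

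*Some delivered packet on $(a,b)$ is built on the current batch of $a$.* Suppose not. As *Order*$(a,b)$ is disabled, two packets $e<e'$ are waiting on this link. Both were ordered before the current batch of $a$ was formed. So $a$ has fired, and by the choice of $a$, node $b$ has fired more recently. Packet $e$ was delivered before $e'$ was ordered. When $b$ last fired, $e$ was therefore waiting, and no older packet was, because a link holds at most two. That firing took $e$, a contradiction.

These two facts hold for every live neighbour $b$, so *Fire*$(a)$ is enabled. This contradicts the assumption that no rule is. ∎

**Theorem 5.** *The algorithm solves NBART.*

*Proof.* By Lemma 2 we may assume that the execution is clean. A compliant consumer receives at most one log. By then it holds the correct vectors of all its batches, so Lemma 3 gives Safety.

If only Byzantine processes deviate, Lemma 4 shows that all non-Byzantine consumers consume and that at least $N_\mathcal C-t$ sessions close. All non-Byzantine producers report the adopted digest. Hence every non-Byzantine process is certified. ∎

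### 3.5 Complexity Analysis

Put $\Delta=n^4B\kappa=\Theta(n^4\sqrt{\kappa L})$. By *control traffic* we mean everything that TO and the compliant processes send, except for the vectors in PACKET messages.

The setup takes $O(nB\kappa)$ bits. Each packet accounts for $O(n\kappa)$ bits of control traffic, including its share of the log. So the control traffic is $O(Mn\kappa)=O(\Delta)$. TO receives at most one unexpected message from each process, so the load is also $O(\Delta)$.

Since $R\le 2B/(\mu N_\mathcal P)+1$ and $B\Lambda=O(L)$, the bit complexity is at most
$$M\Lambda+O(\Delta)=O\Big(\frac{n^2}{\mu N_\mathcal P}\,N_\mathcal CL+\Delta\Big).$$

We shall also use the fact that a process owns an end of at most $6n^2$ links. It has at most $2n^2$ in its own session and at most $4n$ in each other session.

## 4 Game Theoretic Analysis

### 4.1 Expected Utility and Solution Concept

The utility of a player is its total reward minus its total cost. Write $\bar u_i(\vec\tau,\mathcal A,v)$ for its expectation when the non-Byzantine players follow the profile $\vec\tau$, the adversary is $\mathcal A$ and the value is $v$. Let $\vec\sigma$ be the profile prescribed by the algorithm.

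**Definition 6.** *An algorithm has* regret *at most $\varepsilon$ if, for every adversary $\mathcal A$, coalition $K$, joint strategy $\vec\tau_K$ and member $i\in K$, for all large $\kappa$ and all $v$,*
$$\bar u_i\big((\vec\tau_K,\vec\sigma_{-K}),\mathcal A,v\big)\le\bar u_i(\vec\sigma,\mathcal A,v)+\varepsilon .$$

This is the resilience condition of strong $\varepsilon$-$(k,t)$-robustness [5], for polynomial-time strategies. That notion also requires *immunity*: Byzantine processes must not be able to lower a compliant player's utility by more than $\varepsilon$. Our algorithm is immune, and our lower bounds do not assume immunity.

**Lemma 7.** *If only Byzantine processes deviate, then with overwhelming probability every other player has utility at least $\beta-O(\Delta)$.*

*Proof.* The player is certified, by Theorem 5. It is refunded for the vector of each of its delivered packets. The remaining costs are its control traffic, $O(\kappa)$ further bits per packet received, at most one undelivered packet on each of $6n^2$ links, and at most one rejected message per channel. These add up to $O(\Delta)$. ∎

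It remains to show that no deviation yields much more than $\beta$.

### 4.2 Definitions

Fix an adversary, a coalition $K$ with its strategy, and a member $i\in K$. Let $D=K\cup T$, so that $|D|\le s+1$. A node is *inside* if its owner is in $D$, and *outside* otherwise. A packet is

- *inner* if both its ends are inside;
- *entering* if only its destination is inside;
- *leaving* if only its origin is inside.

A log reveals seeds while other sessions are still running. To deal with this, cut the execution just before each log is sent. This gives at most $N_\mathcal C+1\le n$ *epochs*.

An inner packet is *anchored* in an epoch if both of the following hold:

- It is built on a non-empty batch, all of whose packets were ordered in that epoch.
- At the end of that epoch, it lies in a complete batch of its destination.

For a given epoch, let $g^{\rm in}$ and $g^{\rm out}$ be the numbers of anchored packets whose receiver, respectively sender, is $i$. Let $\alpha^{\rm in}$ be the total size of the messages that $i$ receives from $D$ during the epoch. Let $\alpha^{\rm out}$ be the total size of the messages that $i$ sends during the epoch, not counting the bodies of those addressed outside $D$. The numbers $g$ refer to TO's records, whereas the numbers $\alpha$ refer to real traffic.

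### 4.3 Tolerance to Collusion

The first lemma is where the threshold is used.

**Lemma 8.** *Let $I$ be a non-empty batch of an inside node. Suppose that $\rho_e$ and $y_e$ are known for the packets $e$ built on $I$.*

*(a) If $I$ is complete, then the vectors of its inner packets can be computed from the vectors of its entering packets and of the delivered leaving packets built on it.*

*(b) Let $A$ be a set of inner packets built on $I$. Then $I$ contains at least $|A|$ entering packets. The vectors of any $|A|$ of these can be computed from the vectors of $A$ and of the rest of $I$.*

*Proof.* We claim that an inside node has at most $q-s$ inside neighbours, and that each of its quorums contains at least $q-s$ outside nodes. Let $c$ be the consumer of the session, and recall that $s\le q-s$.

- A port has at most $s$ inside neighbours, and its quorums have at least $q$ nodes.
- If $c\in D$, a relay has at most $\mu+(s-1)=q-s$ inside neighbours. Its quorums contain at least $(q-1)-(s-1)$ outside relays.
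- If $c\notin D$, a relay has at most $s$ inside neighbours, and its quorums have at least $\mu+q-1\ge q$ nodes.

This proves the claim. The packets in $I$ have distinct origins, and the packets built on $I$ have distinct destinations. By Fact 3, any $r$ of the equations (1) for packets built on $I$ can therefore be solved for any $r$ vectors of $I$, given the others.

In (a) there are at most $q-s$ unknown vectors, and completeness supplies at least $q-s$ equations. In (b) we have $|A|\le q-s$. The origins of $I$ form a quorum, so $I$ has at least $q-s$ entering packets. ∎

**Lemma 9.** *All but $O(n^4)$ of the inner packets whose sender or receiver is $i$ are anchored in the epoch in which they are ordered.*

*Proof.* Fix an epoch and a link $(a,b)$ between inside nodes. At most one packet on this link is built on each batch of $a$.

A packet ordered in the epoch can fail the first condition in two ways. It may be built on the first batch of $a$ that is current during the epoch. Or it may be built on a later batch that contains a packet ordered before the epoch. Such an old packet was in transit or waiting when the epoch began, and there are at most $4n$ of these at $a$.

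A packet that fails the second condition is, at the end of the epoch, in transit, waiting, or in the current batch of $b$. The link has at most three such packets.

So there are at most $4n+4$ exceptions for each of at most $6n^2$ links and $n$ epochs. ∎

The next lemma shows that anchored packets cannot be compressed.

**Lemma 10.** *With overwhelming probability, every epoch satisfies*
$$\alpha^{\rm in}\ge\Lambda g^{\rm in}-O(\Delta)\qquad\text{and}\qquad\alpha^{\rm out}\ge\Lambda g^{\rm out}-O(\Delta),$$
*where the implied constants are absolute.*

*Proof.* Fix the index of an epoch, and stop the execution when that epoch ends. Call a packet *new* if it is ordered in this epoch.

Divide the deviating parties into two *sides*. One is $i$ alone. The other is $D\setminus\{i\}$ together with the adversary. For the first inequality, let $U$ be the side of $i$ and put $(\alpha,g)=(\alpha^{\rm in},g^{\rm in})$. For the second, let $U$ be the other side and put $(\alpha,g)=(\alpha^{\rm out},g^{\rm out})$. In both cases let $U'$ be the side opposite to $U$. Then $g$ is the size of the set $A$ of anchored packets from $U'$ to $U$.

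*Step 1: an ideal experiment.* First let compliant senders send $x_e$, and let compliant receivers accept a vector only if it equals $x_e$. By Lemma 2, this changes the execution with negligible probability.

Now consider the seeds of the new packets with outside origin. No log containing them is sent before we stop. They are seen only by compliant parties, and they affect the experiment only through $G(\rho_e)$. By a hybrid argument, we may replace these at most $M$ pads with independent uniform vectors. A violation of the inequality can be recognised efficiently, so its probability changes negligibly.

The vector of such a packet is now uniform and independent of everything before its order. Equivalently, we draw uniform vectors $X=(X_1,\dots,X_M)$ in advance, and put $x_e=X_e$ whenever $e$ is new and has an outside origin.

Fix all the other randomness: the coins and initial information of all parties, and a seed and a nonce for each packet number. This fixes the history before the epoch, including the vectors of all old packets. The epoch itself is now a function of $X$. We show how to compress $X$.

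*Step 2: a description.* Let $z$ be a string that encodes three items:

1. TO's sequence of orders, deliveries and firings in the epoch.
2. Everything that $U$ observes of the other parties during the epoch, with the vectors of entering packets deleted.
3. For each delivered leaving packet sent by $U$, the position, among all messages sent by $U$, of the message that was accepted.

Items 1 and 3 take $O(\Delta)$ bits. For item 2, note that the sender, addressee, size and time step of a message can be written in $O(\log\kappa)\le\kappa$ bits.

If $U$ is $i$, its observations are the messages that it receives, in order. Those from $D$ take at most $\alpha^{\rm in}$ bits. The others, without their vectors, are control traffic.

If $U$ is the other side, it observes the bodies of the messages addressed to it, and the sender, addressee, size and time step of every message. The part due to $i$ takes at most $\alpha^{\rm out}$ bits. The rest, without the vectors, is bounded by the control traffic.

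In both cases, $|z|\le\alpha+O(\Delta)$.

For each batch $I$ on which exactly $r\ge1$ packets of $A$ are built, select the $r$ entering packets of $I$ with the smallest numbers. They exist by Lemma 8(b), and they are new by the definition of anchoring. Let $P$ be the set of all selected packets. Batches are disjoint, so $|P|=g$. Every packet of $P$ is addressed to $U'$. Item 1 determines both $A$ and $P$.

*Step 3: decoding.* We claim that $z$ and $(X_e)_{e\notin P}$ determine $X$.

No entering packet addressed to $U$ belongs to $P$. We can therefore restore the vectors deleted from item 2 and replay the behaviour of $U$. With item 3, this gives the vectors of the delivered leaving packets sent by $U$. Every packet of $A$ lies in a complete batch of a node of $U$, so Lemma 8(a) gives its vector.

Next, go through the batches of all inside nodes in the order in which they were formed. Assume that the vectors in all earlier ones are known, and let $I$ be the next.

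- An inner packet of $I$ is built on an earlier batch of an inside node, so (1) gives its vector.
- An entering packet of $I$ outside $P$ is either old, and hence fixed, or has its vector given.
- Lemma 8(b), applied to the packets of $A$ built on $I$, then gives the vectors of $I\cap P$.

This recovers $X_e$ for every $e\in P$, and proves the claim.

*Step 4: counting.* Fix a number $r\le M$. By Step 3, the number of sequences $X$ for which $g=r$ and $|z|\le rB\log_2p-\kappa$ is at most
$$2^{1-\kappa}p^{rB}\cdot p^{(M-r)B}=2^{1-\kappa}p^{MB}.$$
Sum over $r$. Except with probability $(M+1)2^{1-\kappa}$,
$$\alpha+O(\Delta)\ge|z|>gB\log_2p-\kappa\ge\Lambda g-M-\kappa .$$
Since $M+\kappa=O(\Delta)$, a union bound over the epochs and the two sides finishes the proof. ∎

**Theorem 11.** *Let $n\ge3t+2k-1$ and $N_\mathcal P\ge2t+k+1$, and assume that discrete logarithms are hard. For every adversary and every deviation of a coalition, each member has utility at most $\beta+O(n^5\sqrt{\kappa L})$ with overwhelming probability. Consequently, the algorithm solves NBART with regret and load $O(n^5\sqrt{\kappa L})$, and is immune up to the same error.*

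*Proof.* Let $d$ be the number of delivered packets whose sender or receiver is $i$. The reward of $i$ is at most $\beta+\Lambda d$. Assume that the execution is clean and satisfies Lemma 10.

Suppose that $d'$ of these packets are not inner. Each of them was really sent or received by $i$, in a message whose body has at least $\Lambda$ bits. These bodies are not counted in any $\alpha^{\rm in}$ or $\alpha^{\rm out}$. By Lemmas 9 and 10, the cost of $i$ is at least
$$\Lambda d'+\sum_{\text{epochs}}(\alpha^{\rm in}+\alpha^{\rm out})\ \ge\ \Lambda d-O(n^4\Lambda)-O(n\Delta)\ =\ \Lambda d-O(n\Delta).$$
This proves the first claim.

Utilities are polynomially bounded, so this bound and that of Lemma 7 also hold in expectation. Together they bound the regret. The upper bound covers compliant behaviour as a special case, so they also give immunity. Correctness and load were established in Section 3. ∎

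The same linear algebra replaces the assumption that consumption is observable.

**Proposition 12.** *With overwhelming probability, if a consumer $c\in K$ is certified, then $v$ can be computed efficiently from the log of its session and the messages that $c$ itself sent and received.*

*Proof.* Assume that the execution is clean. Consider the first moment at which every port has fired at least $R$ times. By Lemma 1, each port has then fired at most $2R+4$ times, so each fires again before the session closes. All port batches formed up to that moment therefore become complete.

Their entering packets were received by $c$, and the delivered leaving packets built on them were sent by $c$. The hashes in the log identify these vectors. Packets sent from ports have $y_e=0$, so Lemma 8(a) gives the remaining vectors of these batches without using $v$. Lemma 3 then gives $v$. ∎

### 4.4 Lower Bounds

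We now consider an arbitrary algorithm that solves NBART.

**Lemma 13.** $N_\mathcal P\ge2t+k+1$.

*Proof.* Otherwise, split the producers into sets $Y$ and $Z$ with $|Y|\le k+t$ and $|Z|\le t$. If the value is $v'$ and $Z$ is Byzantine and silent, then the consumers consume $v'$.

Now let the value be $v\ne v'$. Let $Y$ consist of Byzantine processes and a coalition, all behaving as if the value were $v'$. Let $Z$ be compliant, but start it only after everyone else has fallen silent. Until then the consumers cannot distinguish the two executions, so they violate Safety. ∎

For the rest of this section, $n$ is fixed, $L/\kappa\to\infty$, and the regret and load are $o(L)$. We draw $v$ uniformly at random. The regret bound holds for every $v$, so it holds on average.

Fix a consumer $c$ and a set $Z$ of $t$ other processes. Let $V$ be the set of the $q+1$ processes outside $Z$. In the *reference run*, everybody is compliant and there are two phases:

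1. TO and $V$ are started, and the messages among them arrive in the order sent, until none is left.
2. $Z$ is started, and all remaining messages arrive.

For $i\in V$, let $w_i(j)$ be the expected amount that $i$ pays in phase 1 for messages to and from $j$. For a set $S$, write $w_i(S)=\sum_{j\in S}w_i(j)$.

The next lemma says that no $s$ peers can account for much more than half of a player's traffic. If they did, the player would move its program to one of them and act as a mere proxy.

**Lemma 14.** *Let $i\in V$, let $S\subseteq V\setminus\{i\}$ with $1\le|S|\le s$, and let $Q=V\setminus(S\cup\{i\})$. Then*
$$w_i(S)\le(1+o(1))\,w_i(Q)+o(L).$$

*Proof.* Let $u_1$ and $u_2$ be the expected utilities that $i$ collects in the two phases of the reference run.

Choose as a *signal* a $\kappa$-bit string that a compliant $i$ sends in its first step with only negligible probability. We ignore this negligible event. Both adversaries below start $i$ first, and can still schedule all arrivals as in the reference run.

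*Phase 2 is worth little.* Let $Z$ be Byzantine. The adversary carries out phase 1. If $i$ sent the signal to $Z$ in its first step, the adversary then carries out phase 2, with $Z$ behaving correctly. Otherwise $Z$ stays silent for ever. Compliance gives $i$ the utility $u_1$. Signalling and then complying gives $u_1+u_2-2\kappa$. Hence $u_2\le o(L)$.

*Moving the program.* Now let $Z$ be compliant. Choose a non-empty $T\subseteq S$ with $|T|\le t$ and $|S\setminus T|\le k-1$. Let $T$ be Byzantine, fix $h\in T$, and let $K=\{i\}\cup(S\setminus T)$. Without the signal, the adversary produces the reference run, so compliance gives $i$ the utility $u_1+u_2$.

In the deviation, $i$ sends the signal to $h$. The adversary then runs a copy of the program of $i$, and the processes of $T$ run their usual programs and talk to this copy. The other members of $K$ also run their usual programs. They exchange with $h$, suitably marked, the messages that they would have exchanged with $i$.

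The real $i$ forwards messages in both directions between $h$ and $Q\cup\{\mathrm{TO}\}$. On the channel to and from $h$, each forwarded message carries the name of the other party. Towards $Q$ and TO, player $i$ keeps the prescribed maximum sizes, and $h$ tells it whenever the copy closes a channel. Nothing is sent to $Z$.

The adversary makes messages between $h$ and $i$ arrive at once. It knows the endpoints and the order of all simulated messages, so it can reproduce phase 1 exactly. TO therefore pays $i$ as in phase 1. After that, $h$ tells $i$ to close all its channels, and the adversary completes the execution fairly. Any later rewards are non-negative.

Player $i$ saves $w_i(S)$. It pays a second time for each message exchanged with $Q$ or TO, with $O(\log n)$ extra bits on a message of size at least $\kappa$. The signal and the closing instructions cost $O(n\kappa)$. Its traffic with TO is bounded by the load. Its expected utility is thus at least
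$$u_1+w_i(S)-(1+o(1))\,w_i(Q)-o(L).$$
By the regret bound this is at most $u_1+u_2+o(L)$, and we have shown that $u_2\le o(L)$. ∎

**Theorem 15.** *Fix $n$ and $k,t\ge1$, and let $L/\kappa\to\infty$. If an algorithm solves NBART with regret and load $o(L)$, then $N_\mathcal P\ge2t+k+1$ and $n\ge3t+2k-1$. Moreover, its bit complexity is at least*
$$\Big(\frac{n-t-2}{2\mu}-o(1)\Big)L .$$

*Proof.* The first condition is Lemma 13. It implies $q\ge2$.

Phase 1 is a complete execution in which $Z$ is Byzantine and silent. So $c$ consumes $v$ in phase 1 with overwhelming probability. For fixed coins of $c$, its output is determined by the sequence of messages it receives, and this sequence can be encoded in no more bits than it costs. The probability that $c$ outputs $v$ after receiving at most $L-\kappa$ bits is therefore at most $2^{1-\kappa}$.

Only $o(L)$ of the bits that $c$ receives come from TO. The others are paid for both by $c$ and by their senders. Writing $V'=V\setminus\{c\}$, we get
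$$w_c(V')\ge(1-o(1))L\qquad\text{and}\qquad\sum_{j\in V'}w_j(c)\ge(1-o(1))L.\tag{2}$$

Suppose that $n<3t+2k-1$, that is, $q\le2s-1$. Let $S$ consist of the $\min(s,q)\ge(q+1)/2$ processes $j\in V'$ with the largest $w_c(j)$, and let $Q=V'\setminus S$. Then $w_c(S)-w_c(Q)\ge w_c(V')/q$. Lemma 14 gives $w_c(V')/q\le o(w_c(V'))+o(L)$, which contradicts (2). Hence $\mu\ge1$.

Finally, take $j\in V'$ and let $\theta_j=w_j(V'\setminus\{j\})$, a sum of $q-1$ terms. Apply Lemma 14 to $j$, with $S$ consisting of $c$ and the $s-1$ processes that contribute most to $\theta_j$. This gives
$$w_j(c)+\frac{s-1}{q-1}\,\theta_j\le(1+o(1))\,\frac{q-s}{q-1}\,\theta_j+o(L),$$
and so $w_j(c)\le\big(\mu/(q-1)+o(1)\big)\theta_j+o(L)$. Summing over $j$ and using (2),
$$\sum_{j\in V'}\theta_j\ge\Big(\frac{q-1}{\mu}-o(1)\Big)L .$$
Each message is counted at most twice in this sum, and $q-1=n-t-2$. ∎

### 4.5 Discussion

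Assume that discrete logarithms are hard, fix $n$, and let $L/\kappa\to\infty$. Theorems 11 and 15 show that NBART can be solved with regret and load $o(L)$ **if and only if**
$$n\ge3t+2k-1\qquad\text{and}\qquad N_\mathcal P\ge2t+k+1 .$$
Under these conditions $n-t-2\ge n/3$. With one consumer, the upper and lower bounds on bit complexity are therefore both $\Theta(nL/\mu)$, with absolute constants. Robustness then costs a factor of order $n$ at the threshold, and only a constant factor once the slack $\mu$ is a constant fraction of $n$.

The guarantee holds for every adversary, so it needs no assumption on what players believe about faults. The error does not depend on the bonus $\beta$. If $\beta$ exceeds the error, a player is strictly worse off, with overwhelming probability, whenever a deviation leaves it uncertified. We do not claim that every deviation is strictly harmful, and the positive error is what keeps the result compatible with [6, 7].

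Three questions remain open. We do not know whether the dependence of the regret on $\sqrt L$ is optimal, and we have not tried to optimise the power of $n$. We do not know whether the computational assumption is necessary. Nor do we know whether the same threshold can be reached with an observer that only collects reports.
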